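# A Short Proof of the Regret Bound for Distributionally Robust Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust Bayesian optimization (DRBO) looks for actions that remain good when the distribution of an uncontrolled context shifts. Its basic guarantee is the robust regret bound of Kirschner, Bogunovic, Jegelka and Krause (2020). Their proof imports a self-normalized confidence bound, a concentration inequality for conditional means and the elliptical potential lemma. We give a short proof that imports none of them. One Gram–Schmidt orthogonalization supplies the linear algebra, and one supermartingale controls both the noise and the random contexts. The only tail bound we use is Ville's inequality. We recover the theorem for the original algorithm and parameters, with smaller constants and for all horizons simultaneously.

## 1 Introduction

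In Bayesian optimization (BO), a learner tries to maximize an unknown function from noisy evaluations, guided by a kernel model. The reward often depends on a context that the learner cannot control and whose distribution is known only approximately. Kirschner et al. (2020) proposed to optimize against the worst distribution in a maximum mean discrepancy (MMD) ball. Their main result, Theorem 2 of that paper, bounds the robust regret of an optimistic algorithm by

$$R_T\le 4\beta_T\sqrt{T\big(\gamma_T+4\log\tfrac{12}{\delta}\big)}+2B'\sum_{t=1}^T\epsilon_t \tag{1}$$

with probability at least $1-\delta$. The notation is recalled in Section 2.

Two things must be shown to obtain (1). The confidence intervals must contain the true function despite adaptive sampling. Their widths must also be small on average over the context distribution, although each round reveals only one context. So far, these two facts have been established with separate tools (Table 1).

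| Task | Established route | This paper |
|---|---|---|
| Express the regression error | Covariance operator, normal equations, identities linking the operator to the kernel matrix | Bessel's inequality |
| Control the noise | Self-normalized inequality | First summand of the process (7) |
| Control the average widths | Concentration of conditional means, then the elliptical potential lemma | Second summand of the process (7) |

*Table 1: Ingredients of a complete proof of (1).*

In this paper, we obtain both facts from the growth of the kernel determinant. An observation with posterior variance $s^2$ multiplies the square root of this determinant by $\sqrt{1+s^2}$. This factor normalizes a Gaussian density, which controls the noise. Its reciprocal is at most $1-s^2/4$, which controls the average widths.

### 1.1 Related Work

The analysis of upper confidence bound methods through the information gain goes back to Srinivas et al. (2010). Kirschner et al. (2020) combine the confidence bound of Abbasi-Yadkori (2012), a concentration lemma of Kirschner and Krause (2018), and the elliptical potential argument as in Chowdhury and Gopalan (2017). Later work on DRBO treats cheaper acquisition rules (Tay et al., 2022), other uncertainty sets (Husain et al., 2023; Micheli et al., 2025) and ensembles (Ramazyan and Derkach, 2026). The proof of Micheli et al. (2025), for example, rests on the same three results.

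The confidence bound is usually proved by the method of mixtures (Robbins, 1970; Abbasi-Yadkori et al., 2011). Flynn and Reeb (2025) and Kirschner et al. (2025) mix likelihood ratios and obtain the sharper radius that also appears below. Maran and Szepesvári (2026, Lemma C.2) give a short direct proof in which each increment is a scalar Gaussian mixture, and we use the same device.

The shortest proof of (1) that we can assemble from the literature takes their argument and replaces the concentration lemma by the Azuma–Hoeffding inequality. It still needs the covariance operator, rank-one updates of its inverse and determinant, the normal equations, and a translation back to kernel matrices. It also passes from the average widths to the observed widths, and only then to the determinant. Our proof needs none of these steps.

Our other ingredients have precedents as well. Orthogonalizing observations is the innovations method (Kailath, 1968). The inequality in Lemma 1 amounts to a combination of two known facts: the bound of Golomb and Weinberger (1959), in the noisy form of Lahr et al. (2025, Lemma 1), and the ridge regression identity of Zhdanov and Kalnishkan (2013). We derive this combination in one step. The second summand of (7) applies the standard exponential compensation of an adapted sum (e.g., Foster et al., 2021, Appendix A) to the log-determinant. The optimism argument that ends the proof is that of Kirschner et al. (2020).

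**Contributions.** We give a complete, elementary proof of (1). The simplification comes from reading the error bound and the determinant off the same orthogonal family, and from bounding the average widths directly by the determinant. As by-products, the leading constant drops from $4$ to $2\sqrt2$ and the bound holds uniformly in $T$.

## 2 Problem Statement

Let $\mathcal X$ and $\mathcal C$ be finite sets of actions and contexts, and let $f:\mathcal X\times\mathcal C\to\mathbb R$ be unknown. We write $z=(x,c)$ and $f_x=f(x,\cdot)$, and we identify distributions on $\mathcal C$ with probability vectors. In round $t$, the learner picks $x_t$ and then sees a context $c_t$ and the value $y_t=f(z_t)+\xi_t$, where $z_t=(x_t,c_t)$.

**Optimization objective.** Each round comes with a set $\mathcal U_t$ of distributions. The worst-case value of $g\in\mathbb R^{\mathcal C}$ is $J_t(g)=\inf_{w\in\mathcal U_t}\langle w,g\rangle$. Note that $g\le g'$ implies $J_t(g)\le J_t(g')$. The *robust regret* is

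$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}J_t(f_x)-J_t(f_{x_t})\Big).$$

**RKHS Regression.** We assume that $\|f\|_{\mathcal H}\le B$ in a reproducing kernel Hilbert space $\mathcal H$ whose kernel satisfies $k(z,z)\le1$. Let $K_t=(k(z_i,z_j))_{i,j\le t}$, $k_t(z)=(k(z,z_i))_{i\le t}$ and $\mathbf y_t=(y_i)_{i\le t}$. After $t\ge0$ observations, the ridge estimate and the posterior variance are

$$\begin{aligned}\hat f_{t+1}(z)&=k_t(z)^\top(I_t+K_t)^{-1}\mathbf y_t,\\ \sigma_{t+1}(z)^2&=k(z,z)-k_t(z)^\top(I_t+K_t)^{-1}k_t(z).\end{aligned}\tag{2}$$

Set $s_t=\sigma_t(z_t)\in[0,1]$ and $D_t=\det(I_t+K_t)$, with $D_0=1$. The *maximum information gain* $\gamma_T$ is the largest value of $\log D_T$ over all choices of $z_1,\dots,z_T$.

The estimation error is governed by a scalar that compares the noise with the prediction residuals,

$$A_t=\sum_{i=1}^t\Big(\xi_i^2-\frac{(y_i-\hat f_i(z_i))^2}{1+s_i^2}\Big).$$

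The following lemma is deterministic. We prove it in Appendix A.

**Lemma 1.** *For every data sequence, every $t\ge0$ and every $z$,*

$$D_t=\prod_{i=1}^t(1+s_i^2)\qquad\text{and}\qquad\big(f(z)-\hat f_{t+1}(z)\big)^2\le(B^2+A_t)\,\sigma_{t+1}(z)^2 .$$

**Maximum Mean Discrepancy (MMD).** Let $M$ be the kernel matrix of a second kernel on $\mathcal C$. The MMD between $w$ and $w'$ is $\|w-w'\|_M$, where $\|v\|_M^2=v^\top Mv$. The set $\mathcal U_t$ consists of the distributions within distance $\epsilon_t$ of a reference distribution $w^t$.

Put $B'=\max_x\|f_x\|_{M^{-1}}$. If $M$ is singular, we read $\|\cdot\|_{M^{-1}}$ as the dual of $\|\cdot\|_M$ and assume that $B'$ is finite. Any $w,w'\in\mathcal U_t$ satisfy $\langle w-w',f_x\rangle\le\|w-w'\|_M\|f_x\|_{M^{-1}}\le2\epsilon_tB'$. Therefore

$$\langle w,f_x\rangle\le J_t(f_x)+2B'\epsilon_t\qquad\text{for all }w\in\mathcal U_t,\ x\in\mathcal X. \tag{3}$$

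## 3 Distributionally Robust Bayesian Optimization

We first treat the general setting, which is the subject of the main theorem. We then record what the same argument gives when the learner also selects the context.

### 3.1 General DRBO

Round $t$ proceeds as follows.

1. The environment announces $w^t$ and $\epsilon_t$, which determine $\mathcal U_t$.
2. The learner picks $x_t$.
3. The environment picks $w_t^*\in\mathcal U_t$ and draws $c_t\sim w_t^*$.
4. The learner sees $c_t$ and $y_t$.

All choices may depend on the past. Let $\mathcal F_{t-1}$ be generated by everything that precedes the draw of $c_t$, including $x_t$ and $w_t^*$. Given $\mathcal F_{t-1}$, the context $c_t$ has law $w_t^*$. The noise is conditionally sub-Gaussian with parameter $\sigma>0$:

$$\mathbb E\big[e^{\lambda\xi_t}\mid\mathcal F_{t-1},c_t\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{4}$$

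Independent $\mathcal N(0,\sigma^2)$ noise is a special case.

> **Algorithm 1** (DRBO; Kirschner et al., 2020). For $t=1,2,\dots$:
> 1. Form $\mathrm{ucb}^t_x=\hat f_t(x,\cdot)+\beta_t\sigma_t(x,\cdot)$ for each $x\in\mathcal X$.
> 2. Play $x_t\in\arg\max_xJ_t(\mathrm{ucb}^t_x)$.
> 3. Observe $c_t$ and $y_t$, and update (2).

**Theorem 2.** *Let $\delta\in(0,1)$ and $L_t=\log D_t+2\log\frac2\delta$. Run Algorithm 1 with a non-decreasing, possibly data-dependent sequence $\beta_t\ge\sqrt{B^2+\sigma^2L_{t-1}}$. With probability at least $1-\delta$, for all $T\ge1$,*

$$R_T\le2\beta_T\sqrt{2T\big(\gamma_T+2\log\tfrac2\delta\big)}+2B'\sum_{t=1}^T\epsilon_t. \tag{5}$$

*In particular, (1) holds for the parameter of Kirschner et al. (2020),*

$$\beta_t=\sigma\sqrt{\log\det(I_t+K_t)+2\log\tfrac2\delta}+B, \tag{6}$$

*whether the kernel matrix in (6) is taken over $t$ points or over the $t-1$ points available when $x_t$ is chosen.*

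The proof, given in Appendix B.1, uses a single process. Let $\bar s_t=\langle w_t^*,\sigma_t(x_t,\cdot)\rangle$ be the average width in round $t$, and let $V_t=\sum_{i\le t}\bar s_i^{\,2}$. We show that

$$W_t=\frac{e^{A_t/(2\sigma^2)}+e^{V_t/4}}{2\sqrt{D_t}} \tag{7}$$

is a supermartingale. It therefore stays below $1/\delta$ with probability at least $1-\delta$, which gives $A_t\le\sigma^2L_t$ and $V_t\le2L_t$. By Lemma 1, the first inequality makes the confidence intervals valid, so that round $t$ costs at most $2\beta_t\bar s_t+2B'\epsilon_t$. The second inequality bounds the sum of the $\bar s_t$.

The sum $\sum_ts_t^2$ of the observed variances never appears. In the original proof, the concentration lemma is needed to reach this sum and the elliptical potential lemma to bound it. Both become unnecessary once we take the conditional expectation of $D_t^{-1/2}$ itself.

### 3.2 Simulator DRBO

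In this variant, the learner picks $x_t$ as in Algorithm 1 and also picks $c_t\in\arg\max_c\sigma_t(x_t,c)$. Only the first summand of (7) is needed.

**Corollary 3.** *Let $\beta_t\ge\sqrt{B^2+\sigma^2(\log D_{t-1}+2\log\frac1\delta)}$ be non-decreasing. In the simulator setting, with probability at least $1-\delta$, for all $T\ge1$,*

$$R_T\le2\beta_T\sqrt{T\gamma_T/\log2}.$$

See Appendix B.2 for the proof. Kirschner et al. (2020, Theorem 5) state this secondary result without the factor $1/\log2$, but the factor is necessary. Take one context, $\mathcal X=\{-1,1\}$, $k(x,x')=xx'$ and $f(x)=Bx$, and break the initial tie in favor of $x_1=-1$. Then $R_1=2B$ and $\gamma_1=\log2$, while their $\beta_1$ tends to $B$ as $\sigma\to0$.

## 4 Conclusion

We derived the general DRBO regret bound from Bessel's inequality and Ville's inequality, with the same determinant normalizing the noise and the contexts. The rates are unchanged, including the term that is linear in the margins $\epsilon_t$. The MMD enters only through (3), so the proof applies to any uncertainty set that contains the sampling distribution and satisfies an inequality of that form.

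## A RKHS Regression

**Proof of Lemma 1.** Let $e_1,\dots,e_t$ be the standard basis of $\mathbb R^t$. In the Hilbert space $\mathcal H\oplus\mathbb R^t$, define

$$\theta=\big(f,(\xi_1,\dots,\xi_t)\big),\qquad\phi_z=\big(k(z,\cdot),0\big),\qquad v_i=\phi_{z_i}+(0,e_i).$$

By the reproducing property, $\langle\theta,\phi_z\rangle=f(z)$ and $\langle\theta,v_i\rangle=y_i$, and the Gram matrix of $v_1,\dots,v_t$ is $I_t+K_t$.

For $i\le t+1$, let $p_i(z)$ be the component of $\phi_z$ orthogonal to $v_1,\dots,v_{i-1}$. Explicitly, $p_i(z)=\phi_z-\sum_{j<i}\alpha_jv_j$ with $\alpha=(I_{i-1}+K_{i-1})^{-1}k_{i-1}(z)$. Taking inner products with $\phi_z$ and with $\theta$, and comparing with (2), we get

$$\|p_i(z)\|^2=\sigma_i(z)^2,\qquad\langle\theta,p_i(z)\rangle=f(z)-\hat f_i(z).$$

The vector $(0,e_i)$ is orthogonal to $\phi_{z_i}$ and to $v_1,\dots,v_{i-1}$. Hence Gram–Schmidt, without normalization, turns $v_i$ into $u_i=p_i(z_i)+(0,e_i)$, and

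$$\|u_i\|^2=1+s_i^2,\qquad\langle\theta,u_i\rangle=y_i-\hat f_i(z_i).$$

This change of basis is unit triangular, so it preserves the Gram determinant. Thus $D_t=\prod_i\|u_i\|^2$, which is the first claim.

If $p_{t+1}(z)=0$, both sides of the second claim vanish. Otherwise, Bessel's inequality for $\theta$ and the orthogonal family $u_1,\dots,u_t,p_{t+1}(z)$ reads

$$\sum_{i=1}^t\frac{(y_i-\hat f_i(z_i))^2}{1+s_i^2}+\frac{(f(z)-\hat f_{t+1}(z))^2}{\sigma_{t+1}(z)^2}\le\|\theta\|^2\le B^2+\sum_{i=1}^t\xi_i^2 .$$

Rearranging gives the second claim. ∎

## B Proofs

We use Ville's inequality (Ville, 1939): a non-negative supermartingale $(W_t)_{t\ge0}$ with $W_0=1$ satisfies $\mathbb P[\exists t:W_t\ge1/\delta]\le\delta$.

### B.1 Proof of Theorem 2

**The process (7) is a supermartingale.** By the product formula in Lemma 1, round $t$ multiplies the two summands of (7) by

$$a_t=\frac1{\sqrt{1+s_t^2}}\exp\Big(\frac{\xi_t^2}{2\sigma^2}-\frac{(\xi_t-\mu_t)^2}{2\sigma^2(1+s_t^2)}\Big)\qquad\text{and}\qquad b_t=\frac{e^{\bar s_t^{\,2}/4}}{\sqrt{1+s_t^2}},$$

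respectively, where $\mu_t=\hat f_t(z_t)-f(z_t)$. It suffices to show that each factor has mean at most one given $\mathcal F_{t-1}$.

For $a_t$, condition also on $c_t$, which fixes $\mu_t$ and $s_t$. Then $a_t$ is the density of $\mathcal N(\mu_t,\sigma^2+\sigma^2s_t^2)$ divided by the density of $\mathcal N(0,\sigma^2)$, both evaluated at $\xi_t$. The first law is the mixture of $\mathcal N(g,\sigma^2)$ over $g\sim\mathcal N(\mu_t,\sigma^2s_t^2)$, where $g=\mu_t$ if $s_t=0$. Therefore

$$a_t=\mathbb E_g\exp\Big(\frac{g\,\xi_t}{\sigma^2}-\frac{g^2}{2\sigma^2}\Big).$$

Tonelli's theorem and (4) with $\lambda=g/\sigma^2$ give $\mathbb E[a_t\mid\mathcal F_{t-1},c_t]\le1$.

For $b_t$, note that $(1+q)^{-1/2}\le1-q/4$ on $[0,1]$, because the left side is convex and the inequality holds at both endpoints. Since $\mathbb E[s_t\mid\mathcal F_{t-1}]=\bar s_t$, we have $\mathbb E[s_t^2\mid\mathcal F_{t-1}]\ge\bar s_t^{\,2}$. Hence

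$$\mathbb E[b_t\mid\mathcal F_{t-1}]\le e^{\bar s_t^{\,2}/4}\big(1-\bar s_t^{\,2}/4\big)\le1 .$$

As $W_0=1$, Ville's inequality applies. With probability at least $1-\delta$, both exponentials in (7) stay below $2\sqrt{D_t}/\delta=e^{L_t/2}$, so that

$$A_t\le\sigma^2L_t\quad\text{and}\quad V_t\le2L_t\qquad\text{for all }t\ge0. \tag{8}$$

**The regret on the event (8).** Lemma 1 and the bound on $A_{t-1}$ give $|f-\hat f_t|\le\beta_t\sigma_t$ everywhere. Thus $f_x\le\mathrm{ucb}^t_x\le f_x+2\beta_t\sigma_t(x,\cdot)$ for all $x$ and $t$, and

$$\begin{aligned}\max_xJ_t(f_x)&\overset{(i)}\le J_t(\mathrm{ucb}^t_{x_t})\\&\overset{(ii)}\le\langle w_t^*,f_{x_t}\rangle+2\beta_t\bar s_t\\&\overset{(iii)}\le J_t(f_{x_t})+2B'\epsilon_t+2\beta_t\bar s_t .\end{aligned}$$

Step (i) uses the monotonicity of $J_t$ and the choice of $x_t$. Step (ii) uses $w_t^*\in\mathcal U_t$ and the upper bound on $\mathrm{ucb}^t_{x_t}$. Step (iii) is (3).

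Now sum over $t\le T$ and use $\beta_t\le\beta_T$. By Cauchy–Schwarz and (8), $\sum_{t\le T}\bar s_t\le\sqrt{TV_T}\le\sqrt{2TL_T}$. Therefore

$$R_T\le2\beta_T\sqrt{2TL_T}+2B'\sum_{t=1}^T\epsilon_t,$$

and (5) follows from $\log D_T\le\gamma_T$.

Finally, $L_t$ is positive and non-decreasing by Lemma 1. Both readings of (6), namely $\sigma\sqrt{L_t}+B$ and $\sigma\sqrt{L_{t-1}}+B$, therefore satisfy the hypothesis on $\beta_t$. The bound (5) implies (1) because $2\sqrt2\le4$ and $2\log\frac2\delta\le4\log\frac{12}\delta$. ∎

### B.2 Proof of Corollary 3

The bound on the mean of $a_t$ does not depend on how $c_t$ is chosen, so $e^{A_t/(2\sigma^2)}/\sqrt{D_t}$ is again a supermartingale that starts at one. By Ville's inequality and Lemma 1, with probability at least $1-\delta$ we have $|f-\hat f_t|\le\beta_t\sigma_t$ for all $t$.

The choice of $c_t$ ensures $\sigma_t(x_t,\cdot)\le s_t$. On this event, therefore,

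$$\max_xJ_t(f_x)\le J_t(\mathrm{ucb}^t_{x_t})\le J_t(f_{x_t})+2\beta_ts_t.$$

By concavity, $q\log2\le\log(1+q)$ on $[0,1]$, so Lemma 1 gives $\sum_{t\le T}s_t^2\le\gamma_T/\log2$. Summing over $t$ and applying Cauchy–Schwarz proves the claim. ∎
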